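# On the variance of unbiased estimators of the degrees of freedom under polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the degrees of freedom of a constrained least squares fit can be estimated without bias, in the normal linear model with $p$ linearly independent predictors. Under a polyhedral constraint, such as that of the Lasso, the best unbiased estimator is the dimension of the selected model. Let $N$ be half the expected squared Frobenius distance between the projectors onto the models selected in two independent samples. We prove that, for every polyhedron, design and coefficient vector, every unbiased estimator has variance at least $cN^{4/3}p^{-1/3}$, where $c>0$ is an absolute constant. For $p^{2/5}\log p\le N\le p/4$, we construct polyhedra attaining this order at a given coefficient vector. We also show that no positive lower bound depends on $N$ alone. The main tool is a dimension-free rigidity inequality for Hessians under the normal distribution.

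*Keywords:* degrees of freedom, geometric rigidity, Hermite expansion, Lasso, polyhedral constraint, principal curvature, variance lower bound.

*Running title:* Variance of degrees of freedom estimators

## 1 Introduction

The number of parameters retained by a shrinkage method is commonly reported as its complexity, and it enters criteria such as $C_p$ and AIC. This number is random. We study how small its variance can be when the choice of model is itself uncertain.

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),$$
where $X$ is a fixed $n\times p$ matrix of rank $p$. For a nonempty closed convex set $K\subset\mathbb R^p$, let $\hat\beta_K$ minimize the residual sum of squares over $K$, and put $\hat\mu_K=X\hat\beta_K$. With $H=\operatorname{cov}(\hat\mu_K,y)/\sigma^2$, define
$$df=\operatorname{tr}H,\qquad N=\operatorname{tr}(H-H^2),\qquad R=E\|\hat\mu_K-X\beta\|_2^2/\sigma^2. \tag{1.1}$$
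Here $df$ is the degrees of freedom and $R$ is the risk. All three quantities depend on $\beta$.

Kato [8] expressed the divergence of $\hat\mu_K$ through the principal curvatures of a piecewise smooth boundary $\partial K$. He also observed that the divergence is the uniformly minimum variance unbiased estimator of $df$. Its variance, which we denote by $v$, is therefore the limit of any improvement by unbiased methods. The size of $v$ is not studied in [8].

Suppose that $K$ is a polyhedron, as for the Lasso and the fused Lasso. Take the face containing $\hat\beta_K$ in its relative interior, and call the image under $X$ of its direction space the *selected model*. The divergence is the dimension of this model (Meyer and Woodroofe [10], Kato [8]). If $\Pi$ is the orthogonal projector onto the selected model and $\tilde\Pi$ is an independent copy, then $H=E\Pi$ and
$$v=\tfrac12E(\operatorname{tr}\Pi-\operatorname{tr}\tilde\Pi)^2,\qquad N=\tfrac12E\operatorname{tr}\{(\Pi-\tilde\Pi)^2\}. \tag{1.2}$$
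Thus $v$ measures the instability of the size of the model, and $N$ that of the model itself.

Bellec and Zhang [2] obtained general upper bounds for $v$. When $K$ is a polyhedral cone with apex $\beta$, the law of the dimension is given by the conic intrinsic volumes, and its variance was studied by McCoy and Tropp [9] and Goldstein et al. [6]. The closest earlier work is Kabluchko [7], whose Wiener chaos analysis of cones includes a comparison between the variability of the span of the face and that of its dimension. In that setting homogeneity gives $v\ge N/6$ (Remark 3.3). We know of no comparable lower bound for a general polyhedron and a general $\beta$.

We show that the general answer has a different order. For every polyhedron and all $X,\beta,\sigma$,
$$v\ \ge\ c\,\frac{N^{4/3}}{\min(p,\,df+R)^{1/3}}. \tag{1.3}$$
For $p^{2/5}\log p\le N\le p/4$, this order is attained by a suitable polyhedron at any given $\beta$. The denominator cannot be dispensed with. In sufficiently high dimension there are polytopes for which two independent samples select, with probability close to one, nearly orthogonal models of the same prescribed dimension. Both constructions start from curved constraints and pass to polytopes.

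Section 2 collects the preliminaries. Section 3 proves a rigidity inequality and deduces (1.3). Section 4 applies the bound and gives the two constructions. Section 5 records what remains open. Three approximation lemmas are proved in the Appendix.

## 2 The divergence and its variance

Let $V=X'X$, let $\hat\beta^\circ$ be the ordinary least squares estimator, and put
$$z=V^{1/2}(\hat\beta^\circ-\beta)/\sigma\sim N_p(0,I),\qquad K_0=V^{1/2}(K-\beta)/\sigma.$$
Then $V^{1/2}(\hat\beta_K-\beta)/\sigma=f(z)$, where $f$ is the Euclidean projection onto $K_0$. For fixed $X,\beta,\sigma$, every polyhedron arises as $K_0$.

The map $f$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. Write $D=\operatorname{tr}J$ and $M=EJ$. We use $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and put $\|h\|=(E|h(z)|^2)^{1/2}$. Stein's lemma [14] gives $E[f(z)z']=M$, so that
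$$df=\operatorname{tr}M,\qquad R=\|f\|^2,\qquad v=\operatorname{var}D,$$
$$N=\operatorname{tr}(M-M^2)=\|J-M\|^2+E\operatorname{tr}(J-J^2). \tag{2.1}$$
In particular $N\le\min(df,p/4)$. Under Assumption 3.1 of [8], the nonzero eigenvalues of $J$ are the numbers $1/(1+\kappa_a)$ of that paper, and $\operatorname{tr}(J-J^2)=\sum_a\kappa_a/(1+\kappa_a)^2$.

We need some standard Gaussian calculus (Nualart [12], Chapter 1). Let $h^{(k)}$ be the component of degree $k$ in the Hermite expansion of $h$, taken entrywise. For Lipschitz $h$,
$$(\nabla h)^{(k-1)}=\nabla h^{(k)},\qquad \|\nabla h^{(k)}\|^2=k\|h^{(k)}\|^2.$$
With $\xi\sim N_p(0,I)$, the operator $U_\rho h(z)=E_\xi h(\rho z+\sqrt{1-\rho^2}\,\xi)$ multiplies $h^{(k)}$ by $\rho^k$. For a vector field $w$, put $\delta w=z'w-\operatorname{div}w$. Then $\delta\nabla h^{(k)}=kh^{(k)}$. If $h$ and $w$ are Lipschitz or polynomial, then
$$E[w'\nabla h]=E[h\,\delta w],\qquad \|\delta w\|^2\le\|w\|^2+\|\nabla w\|^2. \tag{2.2}$$
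For the inequality, see also Theorem 2.1 of [2].

When $K_0$ is a polyhedron, $\mathbb R^p$ is partitioned into cells $\operatorname{ri}F+\mathcal N_F$, where $F$ is a face and $\mathcal N_F$ is its normal cone. In the interior of a cell, $J$ is the orthogonal projector onto the direction space of $F$.

**Lemma 2.1.** *If $K_0$ is a polyhedron, then $E[D\,\delta(z-f)]=0$.*

*Proof.* On the cell of $F$, write $z=x+r$ with $x\in F$ and $r\in\mathcal N_F$, and put $m=p-\dim F$. Lebesgue measure on the cell is $dx\,dr$, and $\delta(z-f)=z'r-m$. This vanishes if $m=0$. Otherwise, since $\mathcal N_F$ is an $m$-dimensional cone,
$$\int_{\mathcal N_F}\theta^m e^{-|x+\theta r|^2/2}\,dr$$
does not depend on $\theta>0$. Differentiating at $\theta=1$ shows that $\delta(z-f)$ has Gaussian integral zero over the cell. Since $D$ is constant on each cell, the lemma follows. □

The next lemma connects curved constraints with polytopes. It is a Gaussian form of the weak continuity of minors (see Ball [1]), and is related to the weak continuity of support measures (Schneider [13], Chapter 4).

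**Lemma 2.2.** (i) *The quantities $M$, $\|f\|^2$ and $E[D^2-\operatorname{tr}J^2]$ are continuous under pointwise convergence of 1-Lipschitz maps $f:\mathbb R^p\to\mathbb R^p$.*

(ii) *For every nonempty closed convex $K_0$, there is a sequence of polytopes along which $M$ and $R$ converge to their values for $K_0$, while the variance of the divergence converges to*
$$v^+=v+E\operatorname{tr}(J-J^2).$$

*Proof.* See Appendix A.1. □

## 3 Main results

We estimate the Hermite coefficients of $J$ in two ways. Section 3.1 shows that a projector-valued Hessian must carry substantial weight on high degrees. Section 3.2 shows that this weight is small when $v$ is small.

### 3.1 A rigidity inequality

**Lemma 3.1.** *Let $Q$ be the Jacobian of a smooth map from $\mathbb R^p$ to itself. Suppose that $Q$ is symmetric, has operator norm at most one, and has bounded first and second derivatives. Then*
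$$\|Q-EQ\|^2\le\tfrac94\|I-Q^2\|^2+8\|I-Q^2\|\,\|\nabla Q\|.$$

*Proof.* Put $\Delta=\|Q-EQ\|$, $S=I-Q^2$ and $T_{abc}=\partial_cQ_{ab}$. The tensor $T$ is symmetric in all three indices. With $A_{dbc}=\sum_eQ_{de}T_{ebc}$, we have $\partial_cS_{db}=-A_{dbc}-A_{bdc}$. Permuting the indices gives
$$2A_{dbc}=\partial_dS_{bc}-\partial_bS_{cd}-\partial_cS_{db}. \tag{3.1}$$
Since $S+Q^2=I$, we also have
$$T_{abc}=\sum_dS_{ad}T_{dbc}+\sum_dQ_{ad}A_{dbc}. \tag{3.2}$$

We test (3.2) against
$$G=\int_0^1U_\rho T\,d\rho=\sum_{k\ge1}\frac1k\nabla Q^{(k)}.$$
This tensor is bounded and Lipschitz, and its expansion gives
$$E\sum_{a,b,c}T_{abc}G_{abc}=\Delta^2,\qquad \|G\|^2+\|\nabla G\|^2=\Delta^2. \tag{3.3}$$
For a fixed vector $x$, integration by parts in $\xi$ yields
$$\sum_ax_a(U_\rho T)_{abc}(z)=\frac{E_\xi\big[\{Q(\rho z+\sqrt{1-\rho^2}\,\xi)x\}_b\,\xi_c\big]}{\sqrt{1-\rho^2}}.$$
By Bessel's inequality, this matrix in $(b,c)$ has norm at most $|x|/\sqrt{1-\rho^2}$. Integrating over $\rho$, we obtain, at every $z$ and for every $x$,
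$$\sum_{b,c}\Big(\sum_ax_aG_{abc}\Big)^2\le\frac{\pi^2}{4}|x|^2. \tag{3.4}$$

Apply (3.4) to the columns of $S$. The first term of (3.2) then contributes at most $(\pi/2)\|S\|\|T\|$ to the first expression in (3.3).

The second term contributes $E\sum W_{dbc}A_{dbc}$, where $W_{dbc}=\sum_aQ_{da}G_{abc}$. We have $|W|\le|G|$ and
$$\partial_eW_{dbc}=\sum_aQ_{da}\partial_eG_{abc}+\sum_aT_{dae}G_{abc}.$$
By (3.4), the last tensor has norm at most $(\pi/2)|T|$. Hence
$$(\|W\|^2+\|\nabla W\|^2)^{1/2}\le\Delta+\tfrac\pi2\|T\|.$$
It follows from (2.2) and the Cauchy–Schwarz inequality that
$$\Big|E\sum_{b,c,d}W_{dbc}\partial_dS_{bc}\Big|=\Big|\sum_{b,c}E[S_{bc}\,\delta(W_{\cdot bc})]\Big|\le\|S\|\big(\Delta+\tfrac\pi2\|T\|\big).$$
The other two terms of (3.1) obey the same bound, with $\delta$ applied to the second or third index of $W$. Altogether,
$$\Delta^2\le\tfrac32\|S\|\Delta+\tfrac{5\pi}4\|S\|\|T\|.$$
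Now use $\tfrac32\|S\|\Delta\le\tfrac12\Delta^2+\tfrac98\|S\|^2$ and $5\pi/2<8$. □

**Remark 3.1.** Identity (3.1) is the classical formula for Christoffel symbols, which shows that a smooth map with orthogonal Jacobian is affine. Quantitative rigidity on bounded domains is due to Friesecke et al. [5], and Conti and Schweizer [4] prove a two-well estimate involving second derivatives. We need constants that do not depend on $p$, and these come from (3.4).

From now until Theorem 3.1, let $K_0$ be a polyhedron. Put $g=2f-z$ and $Q=\nabla g=2J-I$, so that $Q^2=I$ almost everywhere. With $q_k=\|Q^{(k)}\|^2$, we have
$$\sum_{k\ge0}q_k=p,\qquad\sum_{k\ge1}q_k=4N. \tag{3.5}$$
Define
$$\omega(t)=\sum_{k\ge1}\min(kt,1)\,q_k,\qquad 0<t<1.$$

**Lemma 3.2.** *For every polyhedron, $\omega(t)\ge\sqrt t\,N/3$.*

*Proof.* Let $\rho=\sqrt{1-t}$. The matrix $U_\rho Q$ is the Jacobian of $U_\rho g/\rho$ and satisfies the hypotheses of Lemma 3.1. The eigenvalues of $S=I-(U_\rho Q)^2$ lie in $[0,1]$, so
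$$\|S\|^2\le E\operatorname{tr}S=\sum_k(1-\rho^{2k})q_k\le\omega(t).$$
Since $k(1-t)^k\le\min(k,1/t)$, we also have $\|\nabla U_\rho Q\|^2\le\omega(t)/t$. Therefore
$$4N=\|U_\rho Q-EQ\|^2+\sum_k(1-\rho^{2k})q_k\le\Big(\frac{13}4+\frac8{\sqrt t}\Big)\omega(t)\le\frac{12\,\omega(t)}{\sqrt t}.\qquad\square$$

**Remark 3.2.** For the indicator function of a set, an estimate of order $\sqrt t$ follows from Borell's noise stability theorem [3]. It fails for a smooth nonconstant projector-valued function with bounded derivative, for which $\omega(t)=O(t)$. Thus Lemma 3.2 depends on $J$ being a Hessian.

### 3.2 Lower bound for the variance

**Lemma 3.3.** *For every polyhedron, with $\Lambda=\min(2p,\,df+R)$,*
$$\omega(t)\le8t\big(N+\sqrt{v\Lambda}\big)+12v.$$

*Proof.* We expand the vector $Qz$. For bounded $h$, the recurrence for Hermite polynomials gives
$$(z_bh)^{(k+1)}=(z_b-\partial_b)h^{(k)}+\partial_bh^{(k+2)}.$$
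Apply this to $Q_{ab}=\partial_bg_a=\partial_ag_b$ and sum over $b$. Since $\operatorname{tr}Q=2D-p$, we get
$$(Qz)^{(k+1)}=(k+1)g^{(k+1)}+2\nabla D^{(k+2)},\qquad k\ge0. \tag{3.6}$$
Let $b_k=\|(Qz)^{(k+1)}\|^2$. The two terms on the right of (3.6) have squared norms $(k+1)q_k$ and $4(k+2)\|D^{(k+2)}\|^2$. For $k\ge1$ this implies
$$q_k\le\frac{2b_k}{k+1}+12\|D^{(k+2)}\|^2,$$
and hence
$$\omega(t)\le2t\sum_{k\ge1}b_k+12v. \tag{3.7}$$

Since $Q$ is orthogonal, $\sum_{k\ge0}b_k\le\|Qz\|^2=p$. Moreover $g^{(1)}=(2M-I)z$, and $\delta g^{(1)}$ is a Hermite component of degree two. Thus (3.6) and (2.2) give $b_0\ge q_0+4E[D\,\delta g^{(1)}]$. By (3.5),
$$\sum_{k\ge1}b_k\le4N-4E[D\,\delta g^{(1)}]. \tag{3.8}$$

It remains to show that $|E[D\,\delta g^{(1)}]|\le\sqrt{v\Lambda}$. First, $\delta g^{(1)}$ has mean zero and variance $2|2M-I|^2\le2p$. Second, Lemma 2.1 gives
$$E[D\,\delta g^{(1)}]=E[D\,\delta(2Mz-f)].$$
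The variable $\delta(2Mz-f)$ has mean zero. Using $E[fz']=EJ=M$ and (2.2), we bound its variance by
$$\|2Mz-f\|^2+\|2M-J\|^2=\|f\|^2+\|J\|^2=R+df.$$
The Cauchy–Schwarz inequality gives the required bound, and (3.7) and (3.8) complete the proof. □

**Theorem 3.1.** *Let $K$ be a nonempty convex polyhedron, and let $\widetilde{df}$ be an estimator that is unbiased for $df$ at all $\beta\in\mathbb R^p$. Then, at every $\beta$,*
$$\operatorname{var}(\widetilde{df})\ \ge\ v\ \ge\ 10^{-5}\,\frac{N^{4/3}}{\min(p,\,df+R)^{1/3}},$$
*where $0/0=0$. For an arbitrary nonempty closed convex $K$, the second inequality holds with $v^+$ in place of $v$.*

*Proof.* For fixed $\sigma$, the statistic $\hat\beta^\circ$ is complete and sufficient, and the divergence is an unbiased function of it. This gives the first inequality, as in Section 2 of [8].

Combine Lemmas 3.2 and 3.3 with $t=s^2$ and $0<s\le1/48$. Since $8s^2N\le sN/6$, we obtain
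$$N\le48s\sqrt{v\Lambda}+72v/s.$$
If $v=0$, then $N=0$. If $0<v\le\Lambda$, the choice $s=(v/\Lambda)^{1/4}/48$ gives
$$N\le3457\,v^{3/4}\Lambda^{1/4}.$$
The same inequality holds if $v>\Lambda$, because $N\le df\le\Lambda$. As $2\cdot3457^4<10^{15}$, we conclude that
$$N^4\le10^{15}\,v^3\min(p,\,df+R).$$
The last assertion of the theorem follows by passing to the limit with Lemma 2.2 (ii). □

**Remark 3.3.** If $K_0$ is a polyhedral cone with apex zero, then $Qz=g$. Equation (3.6) becomes $2\nabla D^{(k+2)}=-kg^{(k+1)}$, so
$$v\ge\sum_{k\ge1}\frac{k^2q_k}{4(k+1)(k+2)}\ge\frac N6.$$
This is the setting of Kabluchko [7], and we claim no novelty for it. Sections 4.2 and 4.3 show that such a linear bound fails in general.

## 4 Examples

In Sections 4.1 and 4.2, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

### 4.1 The Lasso, the fused Lasso and the ball

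The constraint regions of the Lasso and the fused Lasso are polyhedra. Theorem 3.1 therefore applies to the counting formulas in Sections 4.1 and 4.2 of [8], wherever those formulas give the face dimension, with no condition on $X$ other than full column rank.

It sometimes determines the exact order of the variance. Theorem 2.2 of [2] states that $v\le E\operatorname{tr}J^2+\|Jz\|^2$. For a polyhedron $Jz=Jf$, so $v\le df+R$. If $\beta\in K$, then $(z-f)'f\ge0$ and hence $R\le df$. If also the eigenvalues of $H$ are at most $1-\eta$, then $N\ge\eta\,df$. Under these two conditions,
$$c\,\eta^{4/3}df\le v\le2\,df.$$

Curved constraints behave differently. Let $K_0$ be the ball of radius $t$ centered at $2te_1$. As $t\to\infty$, the Jacobian converges boundedly to $(I-e_1e_1')/2$, so $v\to0$ and $N\to(p-1)/4$. For $p\ge2$, every polyhedron with a comparable value of $N$ has $v\ge cp$. Thus the curvature formula of [8] can reach an accuracy that no such polyhedral constraint permits, and the curvature term in $v^+$ cannot be omitted from Theorem 3.1.

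### 4.2 A constraint attaining the bound

**Theorem 4.1.** *Let $p\ge2$ and $p^{2/5}\log p\le N_0\le p/4$. For every $X,\beta,\sigma$, there is a convex polyhedron $K$ such that, at this $\beta$,*
$$N\ge N_0,\qquad v\le CN_0^{4/3}p^{-1/3},\qquad df+R\le Cp.$$
*Consequently, in this range, the infimum of $v$ over polyhedra with $N\ge N_0$ is of exact order $N_0^{4/3}p^{-1/3}$.*

The construction couples $q$ nonnegative coefficients to a circular cone. When fewer of these coefficients are selected, the fit moves up the cone, and the curvature terms supply the missing degrees of freedom.

*Proof.* Put $q=\lceil11N_0\rceil$ and $m=p-q-1$. If $m<8q$, or if $p$ is bounded by an absolute constant, then $N_0\ge cp$. In that case the orthant $K_0=[0,\infty)^p$ suffices, since it has $N=v=p/4$ and $df+R=p$. We therefore assume that $m\ge8q$ and that $p$ is large.

*Step 1: the constraint.* Define
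$$a=(q/m)^{1/3}\le\tfrac12,\qquad L=\sqrt m,\qquad\nu=qa.$$
Then
$$La^2=\sqrt\nu,\qquad \nu\le CN_0^{4/3}p^{-1/3},\qquad \nu\ge\nu^2/q\ge(\log p)^{5/3}. \tag{4.1}$$
Write the standard normal vector as $(z_0,z_1,\dots,z_q,w)$ with $w\in\mathbb R^m$. Put
$$\chi(s)=\min\{1,(1-s)_+\},\qquad Y(\tau)=\sum_{i=1}^q\chi(z_i/a+\tau),\qquad \bar Y(\tau)=EY(\tau).$$
Let $K_1$ be the closed convex set of $(x_0,x_1,\dots,x_q,u)\in\mathbb R^{1+q}\times\mathbb R^m$ satisfying
$$x_1,\dots,x_q\ge0,\qquad |u|\le x_0,\qquad\sum_{i=1}^q(1-x_i/a)_+\le\bar Y(1)-\nu+Lx_0. \tag{4.2}$$
Take $K_0=K_1-b$, where $b=(2\nu/L-L-\sqrt\nu,0,\dots,0)$. The point $(\nu/L,a,\dots,a,0)$ belongs to $K_1$ and is within $3L$ of $b$. Since projection is 1-Lipschitz, $df+R\le Cp$.

By Lemma 2.2 (ii), and because $q/10>N_0$, it suffices to prove that $K_0$ has $v^+\le C\nu$ and $N\ge q/10$.

*Step 2: the projection.* Put $\zeta=z_0+|w|-L$. The function $Y$ is continuous and nonincreasing, so there is a unique $\hat\tau$ with
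$$Y(\hat\tau)-\bar Y(1)=\tfrac L2\{\zeta+(\hat\tau-1)\sqrt\nu\}. \tag{4.3}$$
Monotonicity also gives $|\hat\tau-1|\le Z/\sqrt\nu$, where
$$Z=|z_0|+\big||w|-L\big|+2|Y(1)-\bar Y(1)|/L.$$
By Gaussian concentration and Hoeffding's inequality, $P(Z\ge s)\le Ce^{-cs^2}$ for $s\ge0$.

Let $\mathcal G$ be the open event on which $Z<\sqrt\nu/2$ and $|Y(\tau)-\bar Y(\tau)|<\nu/4$ for $\tau=1/2$ and $\tau=3/2$. Hoeffding's inequality and (4.1) give
$$P(\mathcal G^c)\le C\exp\{-c(\log p)^{5/3}\}. \tag{4.4}$$
With $\Phi$ the normal distribution function, $\bar Y(\tau)=q\int_0^1\Phi(a(s-\tau))\,ds$. Its derivative is at most $2\nu/5$ in absolute value. On $\mathcal G$ we therefore have $1/2<\hat\tau<3/2$ and $|Y(\hat\tau)-\bar Y(1)|\le\nu/2$. Define $\hat x_0$ by
$$L\hat x_0=\nu+Y(\hat\tau)-\bar Y(1). \tag{4.5}$$
Then, on $\mathcal G$,
$$\nu/2\le L\hat x_0\le3\nu/2,\qquad 0<\hat x_0<7L/8\le|w|. \tag{4.6}$$

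On $\mathcal G$, the projection of $b+(z_0,\dots,z_q,w)$ onto $K_1$ has first coordinate $\hat x_0$, last block $\hat u=\hat x_0w/|w|$, and
$$\hat x_i=\begin{cases}0,&z_i\le-\hat\tau a,\\ z_i+\hat\tau a,&-\hat\tau a<z_i<(1-\hat\tau)a,\\ a,&(1-\hat\tau)a\le z_i\le a,\\ z_i,&z_i>a.\end{cases} \tag{4.7}$$
To verify this, take half the squared distance as the objective. Attach the positive multipliers $|w|-\hat x_0$ and $\hat\tau a^2$ to the last two constraints in (4.2). Then $\hat u$ and (4.7) minimize the Lagrangian over $u$ and $x_i\ge0$. Stationarity in $x_0$ reads
$$2\hat x_0=2\nu/L+\zeta+(\hat\tau-1)\sqrt\nu,$$
which follows from (4.3) and (4.5). Both constraints hold with equality, because $(1-\hat x_i/a)_+=\chi(z_i/a+\hat\tau)$.

*Step 3: the divergence.* Replace $u$ in (4.2) by its length $r\in[0,x_0]$. This gives a polyhedron in $\mathbb R^{q+2}$. The projection onto $K_1$ is obtained by projecting onto this polyhedron, with $|w|$ as the last data coordinate, and then restoring the direction $w/|w|$. On $\mathcal G$, therefore, $J$ is almost everywhere the orthogonal sum of a projector and $(\hat x_0/|w|)I_{m-1}$.

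Along the selected face of the polyhedron, the coordinates $\hat x_i\in\{0,a\}$ are fixed. The other $x_i$ are free, and they determine $x_0$ and $r$. The projector thus has rank $A(\hat\tau)$, where
$$A(\tau)=\#\{1\le i\le q:\ -\tau a<z_i<(1-\tau)a\ \text{ or }\ z_i>a\}.$$
Hence $D=A(\hat\tau)+(m-1)\hat x_0/|w|$. By (4.1) and (4.6), on $\mathcal G$,
$$\operatorname{tr}(J-J^2)\le2\nu,\qquad\Big|\frac{(m-1)\hat x_0}{|w|}-L\hat x_0\Big|\le\sqrt\nu\,(1+Z). \tag{4.8}$$

*Step 4: the cancellation.* Put $B(\tau)=A(\tau)+Y(\tau)$. The contribution of $z_i$ to $B(1)$ lies in $[0,2]$, and it equals one unless $|z_i|\le a$. Consequently
$$\operatorname{var}B(1)\le qP(|z_1|\le a)\le\nu.$$
If $\tau\in[1/2,3/2]$ and $|\tau-1|\le s$, then $|B(\tau)-B(1)|\le\Omega(s)$, where
$$\Omega(s)=\sum_{i=1}^q\big\{sI(|z_i|\le2a)+I(|z_i+a|\le sa)+I(|z_i|\le sa)\big\}.$$
Here the first term bounds the change in $Y$, and the other two bound the change in $A$.

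A binomial variable with mean $\lambda$ has $L^4$ norm at most $C(1+\lambda)$. Thus $\Omega(j/\sqrt\nu)$ has $L^4$ norm at most $Cj\sqrt\nu$ for $j\ge1$. Since $\Omega$ is nondecreasing, the Cauchy–Schwarz inequality gives
$$E\,\Omega(Z/\sqrt\nu)^2\le\sum_{j\ge1}Cj^2\nu\,P(Z\ge j-1)^{1/2}\le C\nu.$$
Put $D_0=EA(1)+\nu\in[0,p]$. By (4.5) and (4.8), on $\mathcal G$,
$$|D-D_0|\le|B(1)-EB(1)|+\Omega(Z/\sqrt\nu)+\sqrt\nu\,(1+Z).$$
Off $\mathcal G$, both $|D-D_0|$ and $\operatorname{tr}(J-J^2)$ are at most $p$. Using (4.4) and (4.8), we conclude that
$$v^+\le C\nu+2p^2P(\mathcal G^c)\le C\nu.$$

*Step 5: the instability.* Let $1\le i\le q$. By (4.7), on $\mathcal G$ we have $J_{ii}=1$ if $z_i>3/4$, and $J_{ii}=0$ if $z_i<-3/4$. Since $\Phi(-3/4)>0.22$, each value has probability at least $1/5$ for large $p$. Hence $\operatorname{var}J_{ii}\ge1/10$, and (2.1) gives $N\ge q/10$. □

### 4.3 A stable dimension with an unstable model

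When $p$ is unrestricted, the variance can be made arbitrarily small while the selected model remains unstable.

Let $\mathcal P$ be the class of 1-Lipschitz gradients of convex functions, on Euclidean spaces of all dimensions. To $f\in\mathcal P$ attach the triple
$$\mathbf t(f)=\big(ED,\ E[D^2-\operatorname{tr}J^2],\ |M|\big),$$
and let $\mathcal T\subset\mathbb R^3$ be the closure of the set of these triples.

**Lemma 4.1.** *The triples of projections onto polytopes are dense in $\mathcal T$.*

**Lemma 4.2.** *Let $f\in\mathcal P$, and let $\psi\ge0$ be a bounded measurable function on its domain. Then*
$$\mathbf t(f)+\big(E\psi,\ E[2\psi D+\psi^2],\ 0\big)\in\mathcal T.$$

*Proofs.* See Appendices A.2 and A.3. □

Lemma 4.2 lets us add $\psi(z)$ degrees of freedom, spread thinly over many new coordinates. We add them repeatedly, and only where the current model has dimension zero.

**Theorem 4.2.** *For every integer $k\ge1$ and every $\eta>0$, there is a dimension $p$ with the following property. For every $X$ of full column rank $p$ and all $\beta,\sigma$, there is a polytope $K\subset\mathbb R^p$ such that, at this $\beta$,*
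$$E(\operatorname{tr}\Pi-k)^2\le\eta,\qquad E\operatorname{tr}(\Pi\tilde\Pi)\le\eta.$$
*In particular, $v\le\eta$ and $N\ge k-\sqrt\eta-\eta$.*

*Proof.* We first show that, for $a<1$ and $\alpha>0$,
$$(a,b,0)\in\mathcal T\quad\Longrightarrow\quad\Big(a+\alpha,\ b+\frac{\alpha^2}{1-a},\ 0\Big)\in\mathcal T. \tag{4.9}$$
By Lemma 4.1, take a projection onto a polytope whose triple is close to $(a,b,0)$, with $ED<1$. Its divergence is a nonnegative integer, so $P(D=0)\ge1-ED$. Choose a subset of $\{D=0\}$ of probability $1-ED$. Let $\psi$ equal $\alpha/(1-ED)$ there and zero elsewhere. Then
$$E\psi=\alpha,\qquad E[\psi D]=0,\qquad E\psi^2=\alpha^2/(1-ED).$$
Lemma 4.2 and the closedness of $\mathcal T$ give (4.9).

A constant map has triple $(0,0,0)$. Fix $\theta\in(0,1)$ and apply (4.9) $j$ times with $\alpha=(1-\theta)/j$. We obtain $(1-\theta,b,0)\in\mathcal T$ with $0\le b\le1/(j\theta)$. Letting $j\to\infty$ and then $\theta\to0$ gives $(1,0,0)\in\mathcal T$.

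For a polytope, $\operatorname{tr}J^2=D$. By Lemma 4.1 there are therefore polytopes for which both $|M|$ and
$$E(D-1)^2=E[D^2-D]-ED+1$$
are arbitrarily small. Let $K_0$ be the Cartesian product of $k$ copies of such a polytope. Its divergence is the sum of the $k$ divergences, and its mean Jacobian is block diagonal. Since $E\operatorname{tr}(\Pi\tilde\Pi)=|M|^2$ and $N=ED-|M|^2$, the assertions follow. □

**Remark 4.1.** For $\eta\le1/16$, Theorem 3.1 shows that any such example requires both $p$ and $df+R$ to be at least a constant multiple of $k^4/\eta^3$.

## 5 Concluding remarks

Among polyhedral constraints whose model instability at a given $\beta$ is at least $N$, the infimum of the variance of unbiased estimators of the degrees of freedom has order $N^{4/3}p^{-1/3}$, provided $p^{2/5}\log p\le N\le p/4$. The lower bound holds for all $N$, but we have not determined the exact order below this range. We have made no attempt to optimize the constant in Theorem 3.1.

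The polytopes of Sections 4.2 and 4.3 are built for a particular $\beta$, and we do not control their number of faces. Whether the Lasso with a design of full column rank satisfies a linear bound $v\ge cN$ remains open. Our results do not address biased estimators.

## A Appendix

### A.1 Proof of Lemma 2.2

For smooth $f$, we have $D^2-\operatorname{tr}J^2=\operatorname{div}\{(\operatorname{tr}J)f-Jf\}$. Mollification and integration by parts therefore give, for every Lipschitz $f$,
$$E[D^2-\operatorname{tr}J^2]=E[(z'f)\operatorname{tr}J-z'Jf]. \tag{A.1}$$
Suppose that the 1-Lipschitz maps $f_j$ converge pointwise to $f$. Since $|f_j(z)|\le\sup_j|f_j(0)|+|z|$, dominated convergence gives $\|(1+|z|)(f_j-f)\|\to0$. The Jacobians are uniformly bounded and converge as distributions, so they converge weakly in Gaussian $L^2$. Hence $M$, $\|f\|^2$ and the right side of (A.1) converge. This proves (i).

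For (ii), let $f_j$ be the projection onto the convex hull of the first $j$ points of a dense sequence in $K_0$. Then
$$|f_j(z)-f(z)|^2\le|z-f_j(z)|^2-|z-f(z)|^2\to0.$$
By (i), the quantity $v^+=E[D^2-\operatorname{tr}J^2]+ED-(ED)^2$ converges. For a polytope it equals $v$. □

### A.2 Proof of Lemma 4.1

Let $f\in\mathcal P$ be defined on $\mathbb R^q$. By Moreau [11], a 1-Lipschitz gradient of a convex function is a proximal map. That is, there is a closed proper convex function $h$ with $z-f(z)\in\partial h(f(z))$ for all $z$. For $L>0$, let $f_L$ be the projection onto
$$K_L=\{(x,s)\in\mathbb R^{q+1}:\ s\ge L+h(x)/L\}.$$

Fix $(z,z_0)$ and put $x=f(z)$. The vector $(z-x,-L)$ is an outer normal to $K_L$ at $(x,L+h(x)/L)$. For large $L$, the number $\theta=1-z_0/L+h(x)/L^2$ is positive, and so
$$f_L\big(x+\theta(z-x),\,z_0\big)=(x,\ L+h(x)/L).$$
Since $\theta\to1$ and $f_L$ is 1-Lipschitz, $f_L(z,z_0)-(0,L)\to(f(z),0)$.

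Subtracting a constant or appending a zero component does not change the triple. Lemma 2.2 (i) thus gives $\mathbf t(f_L)\to\mathbf t(f)$. By Appendix A.1, each $\mathbf t(f_L)$ is a limit of triples of projections onto polytopes. □

### A.3 Proof of Lemma 4.2

Write $f=\nabla\varphi$ on $\mathbb R^q$. Because $\mathcal T$ is closed, two reductions are possible. Replacing $f$ by $(1-2\eta)f+\eta z$ with small $\eta>0$, we may assume $\eta I\preceq J\preceq(1-\eta)I$. By approximation in Gaussian $L^2$, we may assume that $\psi$ is smooth, positive, and constant outside a compact set.

Choose $A>\sup\psi$ and put
$$s(\theta)=A\log(1+e^\theta),\qquad\theta_0(z)=\log\frac{\psi(z)}{A-\psi(z)}.$$
The derivatives $\dot s$ and $\ddot s$ are positive and bounded, $\dot s(\theta_0)=\psi$, and $\theta_0$ has bounded derivatives.

For $w\in\mathbb R^m$, put $u(w)=\{2(m+|w|^2)/m\}^{1/2}-2$. Then $|\nabla u|^2\le2/m$ and
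$$\nabla^2u=\Big\{\frac{2}{m(m+|w|^2)}\Big\}^{1/2}\Big(I-\frac{ww'}{m+|w|^2}\Big),\qquad 0\preceq\nabla^2u\preceq\frac{\sqrt2}{m}I.$$
For $w\sim N_m(0,I)$ and $m\to\infty$, we have $u(w)=O_P(m^{-1/2})$ and $\operatorname{tr}\nabla^2u\to1$ in probability.

Let $\gamma=m^{-1/4}$ and $\theta(z,w)=\theta_0(z)+u(w)/\gamma$, and define
$$\varphi_m(z,w)=\varphi(z)+\gamma s(\theta(z,w)).$$
Its Hessian is almost everywhere $(J\oplus0)+\Gamma_m$, where
$$\Gamma_m=\gamma\ddot s(\theta)\,\nabla\theta(\nabla\theta)'+\dot s(\theta)\,\big(\gamma\nabla^2\theta_0\oplus\nabla^2u\big).$$
The gradient $\nabla\theta$ is bounded uniformly in $m$. Hence, for a constant $C_1$ not depending on $m$,
$$\sup|\Gamma_m|\le C_1\gamma,\qquad \Gamma_m\succeq-C_1\gamma\,(I_q\oplus0).$$
For large $m$, the Hessian of $\varphi_m$ therefore lies between $0$ and $I$. Its gradient is Lipschitz, so $\nabla\varphi_m\in\mathcal P$.

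Finally, $\operatorname{tr}\Gamma_m=\dot s(\theta)\operatorname{tr}\nabla^2u+O(\gamma)$ is uniformly bounded, and its difference from $\psi(z)$ tends to zero in probability. The new divergence thus differs from $D+\psi$ by a term tending to zero in $L^2$. The changes in $E\operatorname{tr}J^2$ and $|M|$ tend to zero because $\sup|\Gamma_m|\to0$. Hence $\mathbf t(\nabla\varphi_m)$ converges to the stated triple. □
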